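# How Much Can Measurement Design Improve Turbo-type Affine Rank Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turbo-type algorithm TARM recovers a low-rank matrix from noisy linear measurements. Its state evolution is better for random partial orthogonal (Haar) operators than for Gaussian ones, and we ask how much better a designed operator can be. Let the matrix be real, of size $n_1\times n_2$ and rank $r$, with $n=n_1n_2$ entries and $d=r(n_1+n_2-r)$ degrees of freedom. We rate an operator by its noise sensitivity, the Cramér–Rao bound averaged over uniformly random singular vectors. We prove that every operator with $m\ge d$ rows of mean squared length at most one has noise sensitivity at least $d(n-d)/(m-d+2(n_1+n_2))$. A Haar operator achieves $d(n-d-1)/(m-d-1)$ on average. Design therefore saves at most $2(n_1+n_2)$ measurements, and Haar operators are asymptotically optimal when $r\to\infty$ with $m/d$ bounded away from one. At fixed rank they can be beaten. Quaternion operators improve on them by an unbounded factor when $m$ is close to $d$. For very wide matrices and $m=n-n_2$, Clifford operators asymptotically attain a refined form of our bound. Finally, in the proportional regime with $d<m<n-d$, no partial orthogonal operator and no constant parameters give TARM an asymptotically smaller local contraction factor, at a random signal, than a Haar operator does.

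## I. Introduction

Low-rank matrices arise in imaging, system identification and quantum state tomography. In several of these applications the user chooses the measurements. We consider a rank-$r$ matrix $X^*\in\mathbb R^{n_1\times n_2}$ observed through

$$y=\mathcal A(X^*)+w,\qquad w\sim\mathcal N(0,\sigma^2I_m).\tag{1}$$

We identify $\mathcal A$ with its $m\times n$ matrix $A$, where $n=n_1n_2$, and write

$$s=n_1+n_2,\qquad d_k=k(s-k),\qquad d=d_r .$$

Throughout, $r\ge1$ and $d\le m\le n$. The stable affine rank minimization problem is

$$\min_X\ \|y-\mathcal A(X)\|_2^2\quad\text{s.t.}\quad \operatorname{rank}(X)\le r.\tag{2}$$

Low-complexity methods for (2) include singular value projection (SVP) [2] and normalized iterative hard thresholding [3]. Xue, Yuan, Ma and Ma [1] added an extrinsic step to these methods and obtained TARM. They derived its state evolution for two right-orthogonally invariant operators. One is Gaussian. The other is partial orthogonal, meaning $AA^T=I$, with a uniformly random row space. We call it the *Haar operator*.

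Put $\delta=m/n$ and $\kappa=d/n$. Near the solution, the state evolution for the Haar operator takes the form

$$v_t=\Big(\frac1\delta-1\Big)\tau_t+\frac{\sigma^2}{\delta},\qquad \tau_{t+1}=\frac{\kappa}{1-\kappa}\,v_t .\tag{3}$$

(The formulas printed in [1] have $\sigma^2$ for $\sigma^2/\delta$ and omit a term $r^2/n$. Our proofs do not use (3).) This predicts that the squared error contracts by the factor

$$\eta=\frac{\kappa(1-\delta)}{\delta(1-\kappa)}\tag{4}$$

per iteration and that the output error settles at $\sigma^2d(n-d)/(m-d)$. Both predictions are better than those for the Gaussian operator. This raises the question of whether a third operator is better still.

Earlier lower bounds do not answer it. Candès and Plan [4] determined the minimax error up to a constant under a restricted isometry assumption. Tang and Nehorai [5] derived the Cramér–Rao bound for a given operator. For arbitrary operators, the inequality between arithmetic and harmonic means gives $\sigma^2dn/m$, which misses the growth of the error as $m$ approaches $d$. The precise analyses in [6], [7] concern particular random ensembles, and Sun and Xu [8] study optimal condition numbers in the different setting of positive semidefinite matrix sensing. The closest work concerns sparse vectors. Haikin, Zamir and Gavish [9] conjectured that the spectrum of a random submatrix of a Haar matrix is asymptotically the best that any frame can offer, and [10] surveys that question. The tangent spaces of low-rank matrices carry much less randomness than random sets of coordinates, and we know of no corresponding result for them.

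In this paper, we determine the best noise sensitivity of all operators to within $2s$ measurements (Theorem 1). Two constructions show that a correction of order $s$ is necessary at small rank (Theorems 2 and 3). We also show that, in the proportional regime, (4) is the best local rate available to TARM with constant parameters and any partial orthogonal operator (Theorem 4).

## II. Performance Measures for TARM

### A. Local Contraction Factor

Let $\mathcal D$ denote best rank-$r$ approximation. With constant parameters $\mu$, $\alpha\ne1$ and $c$, TARM iterates

$$
\begin{aligned}
R^{(t)}&=X^{(t-1)}+\mu\mathcal A^T\big(y-\mathcal A(X^{(t-1)})\big),\\
Z^{(t)}&=\mathcal D(R^{(t)}),\\
X^{(t)}&=c\,(Z^{(t)}-\alpha R^{(t)}),
\end{aligned}\tag{5}
$$

and outputs $Z^{(t)}$. We take $c=1/(1-\alpha)$, which is necessary for $X^*$ to be a fixed point when $w=0$. The choice $\alpha=0$ gives SVP. At low noise, the parameters of [1] are $\mu=n/m$ and $\alpha=d/n$.

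Let the columns of $U$ and $V$ be the $r$ left and right singular vectors of $X^*$. The tangent space to the rank-$r$ matrices at $X^*$ is $T=\{U\Theta_1+\Theta_2V^T\}$, and it has dimension $d$. The derivative of $\mathcal D$ at $X^*$ is the orthogonal projection $P_T$. Hence the linearization of (5) is

$$J=\big(P_T-a(I-P_T)\big)(I-\mu A^TA),\qquad a=\frac{\alpha}{1-\alpha}.\tag{6}$$

We call the spectral radius of $J$ the *local contraction factor*.

### B. Noise Sensitivity

**Definition 1.** Let $F$ be the restriction of $P_TA^TA$ to $T$. Put $S(A,X^*)=\operatorname{tr}F^{-1}$, with the value $\infty$ if $F$ is singular. The *noise sensitivity* $\bar S(A)$ is the mean of $S(A,X^*)$ over independent, uniformly distributed $U$ and $V$. Finally,

$$S^*(m)=\inf\{\bar S(A):A\in\mathbb R^{m\times n},\ \|A\|_F^2\le m\}.$$

The constraint includes the unit rows of [1]. The products of Gaussian factors used as test signals in [1] have uniformly distributed $U$ and $V$. The quantity $\sigma^2S(A,X^*)$ is the Cramér–Rao bound. The following lemma, proved in Appendix A by standard arguments, gives its operational meaning.

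**Lemma 1.**

(a) *For every $A$, every $\sigma>0$ and every estimator $\hat X$,*
$$\sup_{\operatorname{rank}X^*=r}\mathrm E\|\hat X-X^*\|_F^2\ \ge\ \sigma^2\bar S(A).$$

(b) *Suppose $AA^T=I$ and the local contraction factor is below one. For small $w$, iteration (5) has an attracting fixed point near $X^*$ with output $X^*+F^{-1}P_TA^Tw+O(\|w\|_2^2)$. The linear term has mean square $\sigma^2S(A,X^*)$.*

(c) *For a Haar operator with $m\ge d+2$, the mean of $S(A,X^*)$ is*
$$S_H(m)=\frac{d\,(n-d-1)}{m-d-1}.$$

## III. Noise Sensitivity of Arbitrary Operators

### A. The Lower Bound

For $0\le k<r$, define

$$\gamma_k=\frac{n-d_k}{m-d_k+2k}.$$

The following theorem is our main result, with the proof given in Appendix B.

**Theorem 1.** *Every $A\in\mathbb R^{m\times n}$ with $\|A\|_F^2\le m$ satisfies*

$$\bar S(A)\ \ge\ r(s-2r+1)\,\gamma_{r-1}+r(r-1)\,\gamma_{r-2},\tag{7}$$

*where the last term is absent if $r=1$. In particular,*

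$$\bar S(A)\ \ge\ \frac{d\,(n-d)}{m-d+2s-1}.\tag{8}$$

Comparing (8) with Lemma 1(c) gives the following.

**Corollary 1.** *If $m+2s\le n$, then $S^*(m)\ge S_H(m+2s)$. If $m\ge d+2$, then*

$$1\le\frac{S_H(m)}{S^*(m)}\le1+\frac{2s}{m-d-1}.$$

Since $d\ge rs/2$, the ratio tends to one whenever $r\to\infty$ and $m\ge(1+\epsilon)d$ for a fixed $\epsilon>0$. This holds for all aspect ratios and for every rate of growth of $r$. In this regime the error predicted by (3) is asymptotically the smallest possible. By Lemma 1(a), no pair of an operator and an estimator has asymptotically smaller worst-case error, at any noise level.

**Remark 1.** An arbitrary operator can weight its rows unequally and can favor some rows or columns of $X^*$. The proof therefore tracks log-determinants as the rank grows. Their second differences are controlled by angles between subspaces, and these angles obey a Welch-type bound [11] whatever the weights are.

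### B. Quaternion Operators

We next show that the term of order $s$ in (8) is necessary. Let $n_1$ and $n_2$ be multiples of four. Let $L_1,\dots,L_4$ be the real matrices of left multiplication by $1,\mathrm i,\mathrm j,\mathrm k$ on $\mathbb H^{n_2/4}\cong\mathbb R^{n_2}$, and define $L_1',\dots,L_4'$ on $\mathbb R^{n_1}$ in the same way. Consider

$$\mathcal A_1(X)=\sum_{l=1}^4W_lXL_l^T,\qquad \mathcal A_2(X)=\sum_{l=1}^4W_l'X^TL_l'^{\,T}.\tag{9}$$

Here $W_l\in\mathbb R^{r\times n_1}$ and $W_l'\in\mathbb R^{r\times n_2}$ have independent centered Gaussian entries, with variances $1/(4n_1)$ and $1/(4n_2)$ respectively. These maps give $rs=d+r^2$ real measurements. We append at least $48r^2+1$ Gaussian rows. The resulting operator yields the next theorem, proved in Appendix C.

**Theorem 2.** *Let $n_1,n_2$ be multiples of four and let $m\ge d+49r^2+1$. Then $S^*(m)\le5rn$. If also $r\le\min(n_1,n_2)/2$, then*

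$$\frac18\cdot\frac{dn}{m-d+s}\ \le\ S^*(m)\ \le\ 14\cdot\frac{dn}{m-d+s}.\tag{10}$$

Fix $r$, let $n_1,n_2\to\infty$, and take $m=d+49r^2+1$. Then $S_H(m)\sim sn/(49r)$, so the Haar operator is worse than the optimum by a factor of order $s$. To reach sensitivity $5rn$, it needs $(1/5-o(1))s$ additional measurements.

**Remark 2.** Row-and-column sketches are due to earlier work, including [12]. The inverse moments of quaternion Gaussian matrices were used for randomized SVD in [13]. Here we apply quaternion sketches to a real signal, where four real test matrices share one set of measurements. The gain comes from the fact that $\mathrm E[1/\chi_4^2]$ is finite while $\mathrm E[1/\chi_1^2]$ is not.

### C. Clifford Operators

Suppose $2^{n_1}$ divides $n_2$. Then there are real symmetric matrices $\Gamma_1,\dots,\Gamma_{n_1}$ of size $n_2$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2I$ for $i=j$ and $0$ otherwise. These are the Hurwitz–Radon families familiar from orthogonal designs [14]. Define

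$$\mathcal C(X)=n_1^{-1/2}\sum_i\Gamma_iX^Te_i\in\mathbb R^{n_2}.$$

The *Clifford operator* has an orthonormal basis of $\ker\mathcal C$ as its rows. It is partial orthogonal with $m=n-n_2$. Appendix D proves that it is asymptotically optimal.

**Theorem 3.** *Fix $r$ and $n_1>2r$. Let $n_2\to\infty$ through multiples of $2^{n_1}$, with $m=n-n_2$. Then*

$$\frac{S^*(m)}{rn_2}\to\frac{n_1-r+1}{n_1-r},\qquad\text{whereas}\qquad\frac{S_H(m)}{rn_2}\to\frac{n_1-r}{n_1-r-1}.$$

*The first limit is also the limit of the right side of (7) divided by $rn_2$. The Clifford operator attains it uniformly over all rank-$r$ signals.*

For example, for rank-one matrices with three rows the two limits are $3/2$ and $2$.

## IV. Convergence Rate

We now consider partial orthogonal operators. This class contains every subsampled orthogonal transform and every sampling pattern for matrix completion. Assume that

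$$\min(n_1,n_2)\to\infty,\qquad \frac dn\to\kappa,\qquad\frac mn\to\delta,\qquad 0<\kappa<\delta<1-\kappa.\tag{11}$$

Let $\eta$ be as in (4), and put

$$\lambda_\pm=\Big(\sqrt{\delta(1-\kappa)}\pm\sqrt{\kappa(1-\delta)}\Big)^2=\delta(1-\kappa)(1\pm\sqrt\eta)^2 .$$

The following theorem is proved in Appendix E.

**Theorem 4.** *Assume (11). Let $U$ and $V$ be uniformly distributed, independent of each other and of $A$.*

(a) *For every sequence of partial orthogonal operators and every $\epsilon>0$, with probability tending to one,*
$$\lambda_{\min}(F)\le\lambda_-+\epsilon,\qquad\lambda_{\max}(F)\ge\lambda_+-\epsilon,$$
*and the local contraction factor is at least $\sqrt\eta-\epsilon$ simultaneously for all $\mu$ and all $\alpha\neq1$.*

(b) *For Haar operators with $\mu=n/m$ and $\alpha=d/n$, the local contraction factor tends to $\sqrt\eta$ in probability.*

The parameters in (a) may depend on $X^*$, but they are constant across iterations. Part (b) and Lemma 1(b) show that TARM with a Haar operator locally attains both the optimal rate and the Cramér–Rao bound.

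**Remark 3.** Part (a) is an analogue of the Alon–Boppana bound for graphs [15], with $\lambda_\pm$ the edges of the Wachter law [16]. The passage from eigenvalues of $F$ to rates uses the standard principal-angle analysis of relaxed alternating projections [17].

## V. Conclusions

In this paper, we showed that measurement design can improve the noise sensitivity of a Haar operator by at most the equivalent of $2(n_1+n_2)$ measurements. A saving of this order is achievable at fixed rank. We also showed that, in regime (11), the local rate of TARM with a Haar operator is optimal among partial orthogonal operators and constant parameters. Our statements about TARM are local and do not concern its convergence from zero. The exact value of $S^*(m)$ for square matrices of fixed rank remains open, as does Theorem 4 for operators that are not partial orthogonal.

## Appendix A: Proof of Lemma 1

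(a) Fix a rank-$r$ matrix $X$ with tangent space $T$, and a ball $B\subset T$ centered at zero. For $\theta\in B$ and large $t$, there is a rank-$r$ matrix $X_t(\theta)=tX+\theta+O(1/t)$. Indeed, write $X=\operatorname{diag}(\Sigma,0)$ and fill the lower right block with $\theta_{21}(t\Sigma+\theta_{11})^{-1}\theta_{12}$.

Given $\hat X$, let $\hat\theta$ be the projection of $\hat X-tX$ onto $B$. Then $\|\hat\theta-\theta\|_F\le\|\hat X-X_t(\theta)\|_F+O(1/t)$. Under $X_t(\theta)$, the law of $y-t\mathcal A(X)$ tends to $\mathcal N(A\theta,\sigma^2I)$ in total variation, uniformly on $B$. The loss of $\hat\theta$ is bounded, so the worst-case risk of $\hat X$ is at least the minimax risk of this linear model over $B$. That risk tends to $\sigma^2\operatorname{tr}F^{-1}$ as the radius of $B$ grows. Averaging over $X$ proves (a).

(b) We have $\mu\ne0$ and $F$ invertible, since otherwise $J$ has eigenvalue one. The implicit function theorem gives an attracting fixed point $(X,R,Z)$ that depends smoothly on $w$. The matrix $N=R-Z$ is orthogonal to the tangent space at $Z$, and $X=Z-aN$. Thus $(1+a)N=\mu A^T(y-AX)$, which implies $A^TAN=N$. It follows that

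$$A^T(y-AZ)=\Big(\frac{1+a}{\mu}-a\Big)N .$$

So $Z$ is a stationary point of (2). Linearizing the stationarity condition gives $FP_T(Z-X^*)=P_TA^Tw+O(\|w\|_2^2)$, and the component of $Z-X^*$ normal to $T$ is of second order.

(c) The case $m=n$ is clear. Otherwise, take an orthonormal basis of $T$. Let $e$ be one of its vectors and let $T'$ be the span of the others. Then $1/(F^{-1})_{ee}$ is the squared length of the projection of $e$ onto the intersection of the row space with $T'^\perp$. This intersection is a uniformly random subspace of dimension $m-d+1$ in a space of dimension $n-d+1$. Hence $1/(F^{-1})_{ee}$ has the law $\mathrm{Beta}(\frac{m-d+1}2,\frac{n-m}2)$, whose reciprocal has mean $(n-d-1)/(m-d-1)$. ∎

## Appendix B: Proof of Theorem 1

We first prove a Welch bound for a two-way array of subspaces.

**Lemma 2.** *Let $p,q\ge2$ and $b=p+q-1$. Let $\Pi_{ij}$, for $i\le p$ and $j\le q$, be orthogonal projections of rank $b$ on a space of dimension $\nu$. Suppose that for each $j$ the ranges of the $\Pi_{ij}$ contain a common subspace of dimension $p$, and that for each $i$ they contain a common subspace of dimension $q$. Let $D$ be the mean of $b-\operatorname{tr}(\Pi_{ij}\Pi_{i'j'})$ over $i\ne i'$ and $j\ne j'$. Then*

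$$\frac{1+D}{b-1}\le\frac{pq}{(p-1)(q-1)}\Big(1-\frac{b-2}{\nu}\Big).$$

*Proof.* Put $p'=p-1$ and $q'=q-1$. Decompose

$$\Pi_{ij}=\bar\Pi+\Phi_i+\Psi_j+\Xi_{ij},$$

where each of the last three terms sums to zero over each of its indices. Let $x_0,x_1,x_2,x_3$ be the mean squared Frobenius norms of the four terms. Orthogonality gives $x_0+x_1+x_2+x_3=b$ and

$$D=b-x_0+\frac{x_1}{p'}+\frac{x_2}{q'}-\frac{x_3}{p'q'}.$$

Since $\operatorname{tr}\bar\Pi=b$, we have $x_0\ge b^2/\nu$.

For fixed $j$, the mean of $\Pi_{ij}$ over $i$ is $\bar\Pi+\Psi_j$. This is a projection of rank $p$ plus a symmetric matrix of trace $q'$ supported on the orthogonal complement of its range. Thus $x_0+x_2\ge p+q'^2/\nu$, and so $x_1\le q'-q'^2/\nu$. Symmetrically, $x_2\le p'-p'^2/\nu$.

Let $h=p'+q'=b-1$ and $\omega=1+h/(p'q')$. Substituting the three bounds and dropping $x_3$ gives

$$1+D\le h+2+\frac{q'}{p'}+\frac{p'}{q'}-\frac1\nu\Big((h+1)^2+\frac{q'^2}{p'}+\frac{p'^2}{q'}\Big)=h\omega-\frac{h^2\omega-h+1}{\nu}.$$

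As $\omega\ge1$, we obtain $(1+D)/h\le\omega\,(1-(h-1)/\nu)$. Finally, $\omega\le pq/(p'q')$. ∎

*Step 1: Notation.* Fix orthonormal bases $(u_i)$ of $\mathbb R^{n_1}$ and $(v_j)$ of $\mathbb R^{n_2}$, and relabel them by independent uniformly random permutations. We prove (7) for the mean over these permutations. Averaging over Haar-distributed bases then gives the theorem.

Put $a_{ij}=\mathcal A(u_iv_j^T)$. The *cross* of order $k$ is

$$C_k=\{(i,j):\min(i,j)\le k\},$$

and it has $d_k$ elements. The matrix $F$ is the Gram matrix of the vectors $a_e$ with $e\in C_r$. We may assume that these vectors are linearly independent for every relabeling, because otherwise the mean is infinite.

For $k<r$, let $a_e^{(k)}$ be the component of $a_e$ orthogonal to all vectors indexed by $C_k$. These components lie in a space of dimension $m-d_k$. For a set $E$ of indices outside $C_k$, let $\Lambda_k(E)$ be the log-determinant of the Gram matrix of $(a_e^{(k)})_{e\in E}$.

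For $i,j>k$, the *hook* $H^k_{ij}$ consists of the indices outside $C_k$ that lie in row $i$ or column $j$. It has $b_k=s-2k-1$ elements, and $H^k_{k+1,k+1}=C_{k+1}\setminus C_k$. Define

$$\ell_k=\frac1{b_k}\,\mathrm E\,\Lambda_k(H^k_{k+1,k+1}).$$

By symmetry, $\mathrm E\log\|a_e^{(k)}\|^2$ is the same for every $e\notin C_k$. Hadamard's inequality therefore gives

$$\ell_k\le\mathrm E\log\|a_e^{(k)}\|^2\qquad(e\notin C_k).\tag{12}$$

In particular, $\ell_0\le\log(m/n)$ by Jensen's inequality, since $\sum_e\|a_e\|^2\le m$.

*Step 2: Raising the order by one.* Let $k\le r-2$ and $b=b_k$. Put $H=H^k_{k+1,k+1}$ and $H'=H^k_{k+2,k+2}$. These hooks meet in the two indices $e_1=(k+1,k+2)$ and $e_2=(k+2,k+1)$. Let $\Pi$ and $\Pi'$ project onto the spans of the vectors $a_e^{(k)}$ indexed by $H$ and $H'$. Let $\theta_1,\dots,\theta_{b-2}$ be the nonzero principal angles between these spans.

The Gram determinant of the union of two families is the product of their Gram determinants and the squared sines of their principal angles. Apply this after projecting out the two common vectors. It gives

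$$\Lambda_k(H\cup H')=\Lambda_k(H)+\Lambda_k(H')-\Lambda_k(\{e_1,e_2\})+\sum_t\log\sin^2\theta_t .$$

We also have $\Lambda_k(H\cup H')=\Lambda_k(H)+\Lambda_{k+1}(H^{k+1}_{k+2,k+2})$. Taking means,

$$(b-2)\ell_{k+1}=b\,\ell_k-\mathrm E\,\Lambda_k(\{e_1,e_2\})+\mathrm E\sum_t\log\sin^2\theta_t.\tag{13}$$

The set $C_k\cup H^k_{k+1,k+2}$ is a relabeled cross of order $k+1$ that contains $e_1$ but not $e_2$. So the distance from $a_{e_2}^{(k)}$ to the line through $a_{e_1}^{(k)}$ is at least the distance from $a_{e_2}$ to the span of this cross. Using (12) at orders $k$ and $k+1$, we get

$$\mathrm E\,\Lambda_k(\{e_1,e_2\})\ge\ell_k+\ell_{k+1}.$$

Insert this into (13) and apply Jensen's inequality to $b-1$ terms, one of which is $\log1$. Since $\sum_t\sin^2\theta_t=b-\operatorname{tr}(\Pi\Pi')$, the result is

$$\ell_{k+1}-\ell_k\le\log\frac{1+\mathrm E\,[\,b-\operatorname{tr}(\Pi\Pi')\,]}{b-1}.$$

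Now condition on the first $k$ labels of each basis. The projections onto the spans of the hooks satisfy Lemma 2 with $p=n_1-k$, $q=n_2-k$ and $\nu=m-d_k$. Indeed, hooks with the same column share the span of that column, and likewise for rows. As $pq=n-d_k$,

$$e^{\ell_{k+1}-\ell_k}\le\frac{n-d_k}{n-d_{k+1}}\Big(1-\frac{b_k-2}{m-d_k+2k}\Big)=\frac{\gamma_k}{\gamma_{k+1}}.$$

Here we also increased $\nu$ by $2k$, which only weakens the bound. Since $e^{\ell_0}\le1/\gamma_0$, we conclude that

$$e^{-\ell_k}\ge\gamma_k\qquad(0\le k<r).\tag{14}$$

*Step 3: From determinants to traces.* Let $G^{(k)}$ be the inverse Gram matrix of the vectors indexed by $C_k$. Its principal submatrix on $C_k\setminus C_{k-1}$ is the inverse Gram matrix of the corresponding vectors $a_e^{(k-1)}$. The arithmetic–geometric mean inequality, Jensen's inequality and (14) give

$$\frac1{b_{k-1}}\sum_{e\in C_k\setminus C_{k-1}}\mathrm E\,G^{(k)}_{ee}\ \ge\ \gamma_{k-1}\qquad(1\le k\le r).\tag{15}$$

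For $t\le r$, consider the set consisting of $(t,t)$, the indices $(t,j)$ with $j>r$, and the indices $(i,t)$ with $i>r$. These $r$ sets are disjoint, and each is a relabeling of $C_r\setminus C_{r-1}$ that preserves $C_r$. By (15), they contribute at least $rb_{r-1}\gamma_{r-1}$ to $\mathrm E\operatorname{tr}G^{(r)}$.

There remain $r(r-1)$ indices $(i,j)$ with $i,j\le r$. All indices with $i,j\le r$ have the same value $g$ of $\mathrm E\,G^{(r)}_{ee}$. The entry $G^{(k)}_{ee}$ is the inverse squared distance from $a_e$ to the span of the other vectors of the cross, so it increases with $k$. Every index of $C_{r-1}\setminus C_{r-2}$ can be moved into $\{i,j\le r\}$ by a relabeling that preserves $C_{r-1}$. Thus (15) with $k=r-1$ gives $g\ge\gamma_{r-2}$. This proves (7).

The two coefficients in (7) sum to $d$. The numerators of $\gamma_{r-1}$ and $\gamma_{r-2}$ are at least $n-d$. Their denominators are $m-d+s-1$ and $m-d+2s-2r$. This proves (8). ∎

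## Appendix C: Proof of Theorem 2

Let $A$ consist of (9) and an independent matrix $G$ with $m_0=m-rs\ge48r^2+1$ rows and $\mathcal N(0,1/n)$ entries. Then $\mathrm E\|A\|_F^2=m$. Fix $U$ and $V$. Write tangent vectors as $U\Theta_1+\Theta_2V^T$ with $U^T\Theta_2=0$, so that the squared norm is $\|\Theta_1\|_F^2+\|\Theta_2\|_F^2$.

*Step 1: One sketch.* Read the rows of $\Theta_1$ as vectors in $\mathbb H^{n_2/4}$. Then $\Theta_1\mapsto\mathcal A_1(U\Theta_1)$ is left multiplication by an $r\times r$ quaternion matrix. Its real components $W_lU$ have independent $\mathcal N(0,1/(4n_1))$ entries.

Project one column of this matrix onto the orthogonal complement of the right quaternion span of the others. The projection has squared length distributed as $\chi_4^2/(4n_1)$, and its right multiples by $1,\mathrm i,\mathrm j,\mathrm k$ are orthogonal. Hence each of the $rn_2$ diagonal entries of the real inverse Gram matrix is distributed as $4n_1/\chi_4^2$, with mean $2n_1$. The inverse Gram matrix therefore has mean trace $2rn$. The same holds for $\Theta_2\mapsto\mathcal A_2(\Theta_2V^T)$ on $\mathbb R^{n_1\times r}$.

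*Step 2: Decoupling.* Let $T_0\subset T$ be defined by $W_l\Theta_2=0$ and $W_l'\Theta_1^T=0$ for $l=1,\dots,4$. It has codimension $k_0\le8r^2$. On $T_0$, the map $\mathcal A_1$ sees only $\Theta_1$ and $\mathcal A_2$ sees only $\Theta_2$. Let $S_0$ be the trace of the inverse Gram matrix of $(\mathcal A_1,\mathcal A_2)$ on $T_0$. Restricting a positive definite form to a subspace cannot increase the trace of its inverse. Step 1 therefore gives $\mathrm E S_0\le4rn$.

*Step 3: The remaining directions.* Consider the linear model with unknown $\theta\in T$ and noise of unit variance. Let $\hat\theta_0$ be the least squares estimate in $T_0$ computed from (9). Then $\hat\theta_0=Q\theta+\xi$, where $Q$ is a linear projection of $T$ onto $T_0$, and the noise term $\xi$ has mean square $S_0$.

Let $K=\ker Q$, which has dimension $k_0$, and let $G_K$ be the restriction of $G$ to $K$. With $y_2=G\theta+w_2$, the estimator

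$$\hat\theta=\hat\theta_0+G_K^+(y_2-G\hat\theta_0)$$

is linear and unbiased. Its error is $\xi^\perp+G_K^+(w_2-G\xi^\perp)$, where $\xi^\perp$ is the component of $\xi$ orthogonal to $K$. The two summands are orthogonal. Given the sketches and $\xi$, the vector $G\xi^\perp$ is Gaussian and independent of $G_K$. The inverse Wishart mean gives

$$\mathrm E\operatorname{tr}(G_K^TG_K)^{-1}=\frac{k_0\,n}{m_0-k_0-1}\le \frac n5 .$$

By the Gauss–Markov theorem,

$$\mathrm E\,S(A,X^*)\le\mathrm E S_0+\frac{n+\mathrm E S_0}{5}\le5rn .$$

Average over $U$ and $V$. The Cauchy–Schwarz inequality gives $\mathrm E\big[\|A\|_F\,\bar S(A)^{1/2}\big]\le(5rnm)^{1/2}$. So some realization has $\|A\|_F^2\,\bar S(A)\le5rnm$. Rescaling it to $\|A\|_F^2=m$ proves $S^*(m)\le5rn$.

If $r\le\min(n_1,n_2)/2$, then $n-d\ge n/4$ and $d\ge3rs/4$. The lower bound in (10) follows from (8). The upper bound follows from Lemma 1(c) when $m-d\ge s$, and from $S^*(m)\le5rn$ otherwise. ∎

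## Appendix D: Proof of Theorem 3

Put $\Gamma(u)=\sum_iu(i)\Gamma_i$, where $u(i)$ is the $i$th coordinate of $u$. Then

$$\langle\Gamma(u)x,\Gamma(u')x\rangle=\langle u,u'\rangle\|x\|^2,\qquad\mathcal C(uv^T)=n_1^{-1/2}\,\Gamma(u)v .$$

Also $\mathcal C\mathcal C^T=I$, so the Clifford operator satisfies $A^TA=I-\mathcal C^T\mathcal C$. The eigenvalues of $F$ other than one coincide with those of $Y=\mathcal C(I-P_T)\mathcal C^T$. Hence

$$S(A,X^*)=d-n_2+\operatorname{tr}Y^{-1}.$$

Complete the columns of $U$ to an orthonormal basis $(u_i)$. Then

$$Y=\frac{n_1-r}{n_1}I-E,\qquad E=\frac1{n_1}\sum_{i>r}\Gamma(u_i)VV^T\Gamma(u_i).$$

The matrix $E$ is positive semidefinite with rank at most $rn_1$. For a unit vector $x$, the vectors $\Gamma(u_i)x$ are orthonormal. Bessel's inequality, applied to each column of $V$, gives $x^TEx\le r/n_1$. So all eigenvalues of $Y$ are at least $(n_1-2r)/n_1>0$, and all but $rn_1$ of them equal $(n_1-r)/n_1$. Uniformly in $X^*$,

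$$S(A,X^*)=n_2\Big(r-1+\frac{n_1}{n_1-r}\Big)+O(1)=rn_2\,\frac{n_1-r+1}{n_1-r}+O(1).$$

On the other hand, $\gamma_{r-1}\to(n_1-r+1)/(n_1-r)$, and the last term of (7) stays bounded. So (7) has the same leading term. The limit for $S_H$ follows from Lemma 1(c). ∎

## Appendix E: Proof of Theorem 4

Let $P=A^TA$, an orthogonal projection of rank $m$. Use the crosses of Appendix B with Haar-distributed bases. Write $P$ in the basis $(u_iv_j^T)$, and let $F_k$ be its principal submatrix on $C_k$. Under (11), $r\to\infty$ and $d_{r-j}/n\to\kappa$ for each fixed $j$.

*Step 1: A recursion.* Let $0<z<1$ and $\epsilon>0$. Let $\mathcal G_k$ be the event $F_k\succeq(z+\epsilon)I$, and suppose that $\Pr(\mathcal G_r)\to1$ along a subsequence. Put

$$\beta_0=\delta-z-(1-2z)\kappa,\qquad\beta_1=z(1-z)\kappa(1-\kappa).$$

We claim that $\beta_0\ge2\sqrt{\beta_1}$.

Fix $L$ and consider $r-L\le k\le r$. We have $\mathcal G_r\subset\mathcal G_k$. Passing to a further subsequence, we may assume that the bounded quantities

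$$n^{-1}\mathrm E\big[1_{\mathcal G_k}\operatorname{tr}(F_k-zI)^{-1}\big]$$

converge to limits $x_k$, indexed by the offset of $k$ from $r$. On $\mathcal G_k$, define for $e\notin C_k$ the Schur complement

$$h_e=P_{ee}-z-P_{e,C_k}(F_k-zI)^{-1}P_{C_k,e}.$$

It satisfies $|h_e|\le1+1/\epsilon$. Since $P^2=P$, we have $\sum_{e\notin C_k}P_{C_k,e}P_{e,C_k}=F_k-F_k^2$. Therefore

$$\sum_{e\notin C_k}h_e=m-zn-(1-2z)d_k-z(1-z)\operatorname{tr}(F_k-zI)^{-1}.$$

By symmetry, for every $e\notin C_k$,

$$\mathrm E[1_{\mathcal G_k}h_e]\to\frac{t_k}{1-\kappa},\qquad t_k=\beta_0-z(1-z)x_k .$$

Now let $k<r$ and $e\in C_{k+1}\setminus C_k$. Because $h_e$ is bounded, replacing $\mathcal G_k$ by $\mathcal G_{k+1}$ does not change this limit. On $\mathcal G_{k+1}$ we have $h_e>0$ and $[(F_{k+1}-zI)^{-1}]_{ee}\ge1/h_e$. The Cauchy–Schwarz inequality gives

$$\mathrm E\big[1_{\mathcal G_{k+1}}[(F_{k+1}-zI)^{-1}]_{ee}\big]\cdot\mathrm E[1_{\mathcal G_{k+1}}h_e]\ge\Pr(\mathcal G_{k+1})^2\to1 .$$

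Every index of $C_{k+1}$ can be moved into $C_{k+1}\setminus C_k$ by a relabeling that preserves $C_{k+1}$. Summing over $C_{k+1}$, we get $t_k>0$ and $x_{k+1}\ge\kappa(1-\kappa)/t_k$. Hence

$$t_{k+1}\le\beta_0-\frac{\beta_1}{t_k}\le t_k-\big(2\sqrt{\beta_1}-\beta_0\big).$$

We have $0<t_k\le\beta_0$ for $r-L\le k<r$, and $L$ is arbitrary. The claim follows.

*Step 2: The extreme eigenvalues.* Write $\delta=\sin^2\vartheta$, $\kappa=\sin^2\chi$ and $z=\sin^2\zeta$, with angles in $(0,\pi/2)$. Then $\lambda_\pm=\sin^2(\vartheta\pm\chi)$, and the claim reads $\sin^2\vartheta\ge\sin^2(\zeta+\chi)$. This is false for $z$ slightly larger than $\lambda_-$.

The function $\lambda_{\min}(F)$ is Lipschitz in the two bases, with an absolute constant for the Frobenius metric. We may draw the bases from $SO(n_1)\times SO(n_2)$. By concentration on that group [18], $\lambda_{\min}(F)$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_0\min(n_1,n_2)t^2)$, for an absolute constant $c_0>0$.

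If the mean had a limit point above $\lambda_-$, the hypothesis of Step 1 would hold for some $z$ slightly larger than $\lambda_-$, a contradiction. This proves the bound on $\lambda_{\min}(F)$. Applying it to $I-P$, for which $1-\delta>\kappa$, proves the bound on $\lambda_{\max}(F)$.

*Step 3: The contraction factor.* Let $x\in T$ be an eigenvector of $F$ with eigenvalue $\lambda\in(0,1)$. The plane spanned by $x$ and $Px$ is invariant under $P$ and $P_T$. By (6), the two eigenvalues $\xi_1,\xi_2$ of $J$ on this plane satisfy

$$\xi_1\xi_2=a(\mu-1),\qquad(1-\xi_1)(1-\xi_2)=\mu(1+a)\lambda.\tag{16}$$

If $\lambda=1$, then (16) holds for $\xi_1=1-\mu$ and $\xi_2=-a$. Both are eigenvalues of $J$, the latter on $T^\perp\cap\ker P$, which is nonzero because $m+d<n$. If $\lambda=0$, then $J$ has eigenvalue one.

Suppose that the spectral radius $\rho$ of $J$ is below one. Then every eigenvalue $\lambda$ of $F$ satisfies

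$$(1-\rho)^2\le|\mu(1+a)|\,\lambda\le(1+\rho)^2 .$$

Hence $(1+\rho)/(1-\rho)\ge\sqrt{\lambda_{\max}(F)/\lambda_{\min}(F)}$. Since $\sqrt{\lambda_+/\lambda_-}=(1+\sqrt\eta)/(1-\sqrt\eta)$, Step 2 completes the proof of (a).

For (b), we use the known fact that for a Haar operator under (11), the extreme eigenvalues of $F$ converge in probability to $\lambda_\pm$ [19], [20]. With the stated parameters, (16) shows that the characteristic polynomial on each plane is, up to vanishing errors in its coefficients,

$$\xi^2-\Big(1+\eta-\frac{\lambda}{\delta(1-\kappa)}\Big)\xi+\eta .$$

Both of its roots have modulus $\sqrt\eta$ for $\lambda\in[\lambda_-,\lambda_+]$. The remaining eigenvalues of $J$ are $a(\mu-1)\to\eta$, on the intersection of $T^\perp$ with the range of $P$, and $-a\to-\kappa/(1-\kappa)$, on $T^\perp\cap\ker P$. Both limits have modulus below $\sqrt\eta$ because $\kappa<\delta<1-\kappa$. ∎
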